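# Worst-Case Convergence Time of the Power Method on Clique Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rota Bulò and Pelillo bound the clique number of an $n$-vertex graph through the leading eigenpair of its $k$-clique $(k+1)$-graph. They compute this eigenpair by a power method or a Baum–Eagon iteration, and their cost estimate treats the number of iterations as a constant. We show that, from the uniform starting vector, either method needs $\exp\big(\binom nk^{1+o(1)}\big)$ iterations in the worst case to approximate the Perron eigenvector within $1/4$. This holds uniformly for $k\ge2$ as $n/k\to\infty$. For every fixed $k\ge2$, we also construct graphs with $\omega(G)=\Theta(n)$ on which their lower bound equals $\omega(G)-o(1)$, while the value computed from these iterates stays below $k+1$ for $\exp(n^{k-o(1)})$ steps.

## 1 Introduction

Let $G$ be a graph on $n$ vertices with clique number $\omega(G)$. Throughout, $k\ge2$ and $r=k+1$. The *$k$-clique $(k+1)$-graph* $H_k(G)$ is the $r$-uniform hypergraph, or *$r$-graph*, whose vertices are the $k$-cliques of $G$. Each $r$-clique of $G$ contributes one edge, consisting of its $k$-subsets.

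For a vector $\mathbf x$ and a set of coordinates $e$, write $x^e=\prod_{v\in e}x_v$. Products and powers of vectors are taken entrywise. A *unit vector* is a nonnegative vector with $\|\mathbf x\|_r=1$. The *Lagrangian* and the *spectral radius* of an $r$-graph $H$ are

$$L_H(\mathbf x)=\sum_{e\in E(H)}x^e,\qquad \lambda(H)=\max_{\mathbf x\text{ unit}}\,rL_H(\mathbf x),$$

and a maximizer $\mathbf x_P$ is a *Perron eigenvector*. (The spectral radius used in [1] is $k!\,\lambda(H)$.) The function $\psi_k(u)=(u-k)\binom uk^{-1/k}$ is increasing for $u\ge k$. For a unit vector $\mathbf x$ on $H=H_k(G)$, put

$$\underline\omega(\mathbf x)=\psi_k^{-1}\left(\frac{rL_H(\mathbf x)}{\|\mathbf x\|_k^{\,r}}\right).$$

Rota Bulò and Pelillo [1] used a theorem of Sós and Straus to extend Wilf's spectral bounds as follows.

**Theorem 1 (Rota Bulò–Pelillo).** *If $k<\omega(G)$ and $\mathbf x_P$ is a Perron eigenvector of $H_k(G)$, then*
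$$\underline\omega(\mathbf x_P)\le\omega(G)\le\lambda(H_k(G))+k.$$

To evaluate these bounds, they run one of two iterations on each connected component $H$ of $H_k(G)$:

$$\mathbf x^{(t+1)}=\frac{T(\mathbf x^{(t)})}{\|T(\mathbf x^{(t)})\|_r},\qquad T(\mathbf x)=\begin{cases}(\nabla L_H(\mathbf x))^{1/k}&\text{(GPM)},\\ (\mathbf x\,\nabla L_H(\mathbf x))^{1/r}&\text{(GBE)}.\end{cases}\tag{1}$$

GPM generalizes the power method, and GBE comes from the Baum–Eagon inequality. For their third-order bounds ($k=2$), they report a cost of $O(\gamma n^3)$ and assume that the number $\gamma$ of iterations is constant. We always take $\mathbf x^{(0)}$ to be the uniform unit vector, and we work in exact arithmetic.

GPM is also known as the Ng–Qi–Zhou method [2]. Friedland, Gaubert and Han [3] and Hu, Huang and Qi [4] proved that it converges geometrically on weakly primitive tensors, at a rate depending on the tensor. For ordinary graphs, the standard source of bad behaviour is the *kite*, a clique with a pendant path. Kites of large order maximize the ratio between entries of the Perron eigenvector [5], and double kites have very small spectral gap [6]. These effects are exponential in the length of the path, which is less than $n$.

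In this paper, we determine the worst case for clique hypergraphs up to an $o(1)$ in the second exponent. For either method, let $\gamma(n,k)$ be the least $t_0$ such that $\|\mathbf x^{(t)}-\mathbf x_P\|_r\le1/4$ for all $t\ge t_0$, on every nontrivial component of $H_k(G)$ and for every $G$ with at most $n$ vertices. Here $\mathbf x_P$ is the Perron eigenvector of the component. Theorems 2 and 3 show that

$$\gamma(n,k)=\exp\left(\binom nk^{1+o(1)}\right)\qquad\text{as }n/k\to\infty,\text{ uniformly for }k\ge2.\tag{2}$$

For $k=2$ this is $\exp(n^{2+o(1)})$, which exceeds the cost of finding a maximum clique by exhaustive search. Theorem 4 shows that, for fixed $k$, the slow convergence can turn an essentially exact lower bound on $\omega(G)$ into a trivial one.

Our examples are kites with very long tails. The closest earlier work on such tails is that of Bousquet, Durain, Pierron and Thomassé [7] on independent set reconfiguration. For fixed $k$, it gives components of $H_k(G)$ of diameter at least $n^{2\lfloor(k+1)/3\rfloor-o(1)}$. Those authors suggest, in view of a construction of Gowers and Janzer [8], that the exponent should be $k$. To obtain (2) we need the full exponent, uniformly in $k$, so we first give a self-contained construction of the tails.

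## 2 Clique Hypergraphs of Large Diameter

In this section, we prove the combinatorial tool behind our examples. The distance between two vertices of a hypergraph is the least number of edges in a path joining them.

**Proposition 1.** *In each of the following cases there is a graph $P$ on at most $p$ vertices such that two vertices of $H_k(P)$ are at a finite distance $D$ satisfying the stated bound.*

*(a) For fixed $k$ and large $p$, we have $D\ge p^ke^{-O_k(\sqrt{\log p})}$, and $H_k(P)$ has maximum degree $p^{o(1)}$.*

*(b) For every $\varepsilon\in(0,1)$ there is $C$ such that, for all $k\ge2$ and $p\ge Ck$, we have $D\ge(p/k)^{(1-\varepsilon)k}$.*

A *move* replaces one vertex of a clique so as to obtain another clique of the same size. We first build a graph in which moves must follow a linear recurrence. The recurrence is enforced by pairwise inner products, an idea taken from Behrend [9] and Gowers and Janzer [8].

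**Lemma 1.** *Fix $s\ge3$. Let $q$ be a large prime and $h=\lfloor(q^{s-1}-1)/2\rfloor$. There is a graph $P$ with clique number $s$ and at most $qe^{O_s(\sqrt{\log q})}$ vertices, each carrying a phase in $\mathbb Z_{4s}$, with the following properties.*

*(i) The vertices of any $s$-clique have phases $i,\dots,i+s-1$ for some $i$, called the phase of the clique.*

*(ii) There is a sequence of $s$-cliques $W_0,\dots,W_h$, each one move from the next, in which $W_i$ has phase $i$.*

*(iii) Along any sequence of moves from $W_0$ to $W_h$, the phases lift to an integer sequence that starts at $0$, has steps in $\{0,\pm1\}$, and ends at absolute value at least $h$.*

*(iv) Each $(s-1)$-clique lies in at most $e^{O_s(\sqrt{\log q})}$ cliques of size $s$.*

*Proof.* There are $\varphi(q^{s-1}-1)/(s-1)=\Omega_s(q^{s-1}/\log q)$ monic primitive polynomials of degree $s-1$ over $\mathbb F_q$. At most $sq^{s-2}$ monic polynomials of this degree have a zero coefficient. Hence there is a primitive polynomial $\sum_{j=0}^{s-1}f_jX^j$ with all $f_j\ne0$.

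Call $\mathbf b\in\mathbb F_q^s$ a *solution* if $\sum_jf_jb_j=0$. Any $s-1$ coordinates of a solution determine the remaining one. Let $(a_i)_{i\in\mathbb Z}$ be a nonzero sequence all of whose *windows* $(a_i,\dots,a_{i+s-1})$ are solutions. By primitivity, two windows are equal exactly when their indices are congruent modulo $q^{s-1}-1$.

We next colour the solutions. Let $d=\lceil\sqrt{\log q}\rceil$ and $\beta=\lceil q^{1/d}\rceil$. For $\mathbf b\in\mathbb F_q^s$, let $\mathbf w_j\in\{0,\dots,\beta-1\}^d$ be the vector of base-$\beta$ digits of $f_jb_j\in\{0,\dots,q-1\}$. The *colour* of a solution is the pair $(\mathbf z,\Gamma)$, where $\mathbf z=\sum_j\mathbf w_j$ and $\Gamma$ is the Gram matrix of the vectors $s\mathbf w_j-\mathbf z$. These vectors sum to zero, so the entries of $\Gamma$ sum to zero.

The integer $\sum_{i=0}^{d-1}z_i\beta^i$ is one of $0,q,\dots,(s-1)q$. Given this integer and $z_0,\dots,z_{i-1}$, the entry $z_i\in[0,s\beta)$ is determined modulo $\beta$. Thus $\mathbf z$ has at most $s^{d+1}$ possible values. The entries of $\Gamma$ are integers of absolute value at most $ds^2\beta^2$. The number of colours is therefore $e^{O_s(\sqrt{\log q})}$.

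The colouring has the following property.

$(*)$ *If, on each pair of coordinates, $\mathbf b\in\mathbb F_q^s$ agrees with some solution of one fixed colour $(\mathbf z,\Gamma)$, then $\mathbf b$ is a solution.*

Indeed, form the $\mathbf w_j$ from $\mathbf b$. The vectors $s\mathbf w_j-\mathbf z$ have Gram matrix $\Gamma$, so their sum has norm zero. Hence $\sum_j\mathbf w_j=\mathbf z$, and $\sum_jf_jb_j\equiv\sum_iz_i\beta^i\equiv0\pmod q$.

Let $\chi_i$ be the colour of the window starting at $a_i$. The vertices of $P$ are the distinct tuples among

$$v_i=(i\bmod4s,\ a_i,\ \chi_i,\chi_{i-1},\dots,\chi_{i-s+1}),\qquad i\in\mathbb Z.$$

The first entry is the phase, the second is the *value*, and $\chi_{i-j}$ is the *$j$th label*. Join $v_i$ and $v_j$ whenever $0<|i-j|<s$. The number of vertices is as claimed, and the cliques $W_i=\{v_i,\dots,v_{i+s-1}\}$ give (ii).

The phases in a clique are distinct and have pairwise cyclic distance less than $s$ in $\mathbb Z_{4s}$. They therefore lie among $s$ consecutive residues. This gives (i) and $\omega(P)=s$.

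List an $s$-clique as $u_0,\dots,u_{s-1}$ in order of phase. For $j<j'$, the edge $u_ju_{j'}$ gives an index $i$ with $u_j=v_{i+j}$ and $u_{j'}=v_{i+j'}$. So the $j$th label of $u_j$ and the $j'$th label of $u_{j'}$ both equal $\chi_i$. It follows that this colour is the same for all pairs $j<j'$. By $(*)$, the values of $u_0,\dots,u_{s-1}$ form a solution.

A vertex extending a given $(s-1)$-clique has at most two possible phases, and its phase now determines its value. This proves (iv).

Finally, a move changes the phase of an $s$-clique by $0$ or $\pm1$. If the phase is unchanged, the two solutions share $s-1$ coordinates and are equal. If it changes by $\pm1$, the window with index $i$ becomes the window with index $i\pm1$. Starting from $W_0$, the lifted phase is thus always an index of the current window. At $W_h$ it is congruent to $h$ modulo $q^{s-1}-1$, which proves (iii). ∎

*Proof (Proposition 1).* Suppose that two $r$-cliques are connected by moves, and that at least $J$ moves are needed. Then a $k$-subset of one and a $k$-subset of the other are at finite distance at least $J-1$ in the clique hypergraph. Part (a) follows from Lemma 1 with $s=r$, on choosing $q$ by Bertrand's postulate.

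For (b), we use the "toll booth" composition of [7, Lemmas 18 and 20]. Let $P'$ have two maximum cliques $A,B$ that are connected by moves, with at least $J$ moves needed. Add a disjoint copy of the graph $P$ of Lemma 1. Join its vertices of phase $0$ to $A$, those of phase $2s$ to $B$, and all its other vertices to the whole of $P'$.

The maximum cliques of the new graph are the unions $Z\cup W$ of maximum cliques of $P'$ and $P$, subject to two conditions: $Z=A$ if $W$ contains a vertex of phase $0$, and $Z=B$ if it contains one of phase $2s$. Each move changes only one of $Z$ and $W$.

From $A\cup W_0$ we can reach a clique containing $W_h$. To do so, follow $W_0,\dots,W_h$, and switch between $A$ and $B$ at each $W_i$ with $i\equiv1\pmod{2s}$. Conversely, by (iii), any route makes $Z$ alternate between $A$ and $B$ at least $\lfloor h/(2s)\rfloor$ times. The composition therefore adds $s$ to the clique number and produces two connected maximum cliques at least $J\lfloor h/(2s)\rfloor$ moves apart.

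Fix $s=\lceil3/\varepsilon\rceil$. Part (a) covers the finitely many $k<s^2$. Otherwise, write $r=s'+js$ with $1\le s'\le s$ and $j=\lfloor k/s\rfloor$. Start with $K_{s'+1}$ minus an edge, and compose $j$ times with a graph from Lemma 1 on at most $p/k$ vertices. For $C$ large we can arrange that $\lfloor h/(2s)\rfloor\ge2(p/k)^{s-2}$, and the total order is at most $s+1+p/s\le p$. Hence $D\ge(p/k)^{(s-2)j}$. The result follows from

$$(s-2)j\ge k-2k/s-s\ge(1-\varepsilon)k.\qquad∎$$

## 3 Perron Eigenvectors and Relative Entropy

In this section, all hypergraphs are connected $r$-graphs with at least one edge. Such a hypergraph $H$ has a unique Perron eigenvector $\mathbf y$. It is positive and satisfies

$$\nabla L_H(\mathbf y)=\lambda\mathbf y^k,\qquad\lambda=\lambda(H).\tag{3}$$

Moreover, $\lambda$ lies between the average and the maximum degree [3,10]. By (3), the weights $\pi_e=y^e/\lambda$ satisfy

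$$\sum_{e\ni v}\pi_e=y_v^r,\qquad\sum_e\pi_e=\frac1r.\tag{4}$$

Weights of this kind underlie the entropy characterization of the spectral radius by Friedland and Gaubert [11].

**Lemma 2.** *(a) If $u$ and $v$ lie in a common edge, then $y_u\ge y_v/\lambda$.*

*(b) If every vertex outside a nonempty set $U$ has degree at most $\theta\lambda$, where $\theta\le1$, then $y_v^k\le\theta^{\operatorname{dist}(v,U)}$ for all $v$.*

*Proof.* If $y_u$ and $y_v$ are the smallest and largest entries on an edge, (3) gives $\lambda y_u^k\ge y_vy_u^{k-1}$. This proves (a). For (b), let $M_j$ be the maximum of $y_v^k$ over vertices at distance at least $j$ from $U$. Then $M_0\le1$, and (3) gives $M_j\le\theta M_{j-1}$ for $j\ge1$. ∎

The next lemma is a consequence of the entropic Kruskal–Katona inequality of Chao and Yu [12]. We include the short argument.

**Lemma 3.** *If $H$ is a subhypergraph of some $H_k(G)$, then*
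$$-\sum_vy_v^r\log y_v^r\ge\log\binom{\lambda+k}{k}.$$

*Proof.* Choose an edge $e$ with probability $r\pi_e$, and list the corresponding $r$-clique in uniformly random order as $X_1,\dots,X_r$. By (4), the set $\{X_1,\dots,X_k\}$ has distribution $\mathbf y^r$. Write $\operatorname{Ent}$ for Shannon entropy, and put $\sigma_i=\exp\operatorname{Ent}(X_i\mid X_{<i})$. Then

$$\log\sigma_r=\sum_e\sum_{v\in e}\pi_e\log\frac{y_v^r}{\pi_e}=\log\lambda.$$

For $i\le k$, use an independent coin to set $Y=X_i$ with probability $1/(1+\sigma_{i+1})$, and $Y=X_{i+1}$ otherwise. By symmetry, and because $X_i\ne X_{i+1}$,

$$\log\sigma_i=\operatorname{Ent}(Y\mid X_{<i})\ge\operatorname{Ent}(Y\mid X_{\le i})=\log(1+\sigma_{i+1}).$$

Thus $\operatorname{Ent}(X_1,\dots,X_k)\ge\log\prod_{j=1}^k(\lambda+j)$. Forgetting the order subtracts $\log k!$. ∎

**Lemma 4.** *Let $H$ have $N$ vertices and diameter $D$, and put $K=3D^2N\lambda^{rD+1}$. For unit vectors $\mathbf x,\mathbf z$, let $\delta=1-\langle\mathbf z,\nabla L_H(\mathbf x)\rangle/\lambda$. Then $\delta\ge0$, and*
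$$\big|(x_v/y_v)^{r/2}-1\big|\le\sqrt{K\delta}\qquad\text{for all }v.$$

*Proof.* Put $\mathbf g=\mathbf x/\mathbf y$ and $\mathbf f=\mathbf z/\mathbf y$. By (4),

$$\delta=\sum_e\pi_e\sum_{v\in e}\left[\frac1r\Big(f_v^r+\sum_{u\in e\setminus v}g_u^r\Big)-f_v\,g^{e\setminus v}\right].$$

For distinct $u,w\in e\setminus v$, the bracket is at least $(g_u^{r/2}-g_w^{r/2})^2/r$. To see this, replace $g_u^r$ and $g_w^r$ by their geometric mean and apply the AM–GM inequality. In particular, $\delta\ge0$.

Given $u,w\in e$, there are $r-2\ge r/3$ choices of $v$. Hence $(g_u^{r/2}-g_w^{r/2})^2\le3\delta/\pi_e$. Since $\max_vy_v^r\ge1/N$, Lemma 2(a) gives $\pi_e\ge N^{-1}\lambda^{-rD-1}$. Summing along a shortest path, any two entries of $\mathbf g^{r/2}$ differ by at most $\sqrt{K\delta}$. Finally, $\min\mathbf g\le1\le\max\mathbf g$, because $\mathbf x$ and $\mathbf y$ are unit vectors. ∎

We follow the iterations by means of relative entropy, as in Arimoto's analysis of his capacity algorithm [13]. For the lower bound, the reference vector will come from a proper subhypergraph. If $F\subseteq H$ has Perron eigenvector $\mathbf y$, define

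$$\Phi_F(\mathbf x)=\sum_{v\in V(F)}y_v^r\log\frac{y_v^r}{x_v^r}.$$

**Lemma 5.** *Let $\mathbf x'$ be the iterate following a positive unit vector $\mathbf x$ in (1). For GPM, put $\kappa=r/k$ and $\mu=\langle\mathbf x',\nabla L_H(\mathbf x)\rangle$. For GBE, put $\kappa=1$ and $\mu=\langle\mathbf x,\nabla L_H(\mathbf x)\rangle$. Then $\mu\le\lambda(H)$, and every connected $F\subseteq H$ satisfies*
$$\Phi_F(\mathbf x')\le\Phi_F(\mathbf x)+\kappa\log\frac{\mu}{\lambda(F)}.$$

*Proof.* The first assertion follows from Lemma 4. For the second, let $\mathbf y$ and $\pi_e$ belong to $F$, and put $\mathbf g=\mathbf x/\mathbf y$ on $V(F)$. For $v\in V(F)$,

$$\frac{\partial_vL_H(\mathbf x)}{\lambda(F)y_v^k}\ge\sum_{e\in E(F),\,e\ni v}\frac{\pi_e}{y_v^r}\,g^{e\setminus v}.$$

The coefficients on the right sum to $1$. Jensen's inequality and (4) give

$$\sum_vy_v^r\log\frac{\partial_vL_H(\mathbf x)}{\lambda(F)y_v^k}\ge k\sum_uy_u^r\log g_u=-\frac kr\,\Phi_F(\mathbf x).$$

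For GPM we have $\partial_vL_H(\mathbf x)=\mu(x_v')^k$, and for GBE we have $\partial_vL_H(\mathbf x)=\mu(x_v')^r/x_v$. Substituting gives the result in each case. ∎

## 4 New Bounds on the Number of Iterations

In this section, we prove the two halves of (2). All statements apply to both GPM and GBE. We write $M=\binom nk$. For $n\ge2k$ we have $M\ge\max(n,2^k)$, and hence

$$r\log n=O(\log^2M).\tag{5}$$

**Theorem 2 (Upper Bound).** *Let $H$ be a connected $r$-graph, $r\ge3$, with $N\ge r$ vertices, diameter $D$ and spectral radius $\lambda$. For $0<\eta\le1$, we have $\|\mathbf x^{(t)}-\mathbf x_P\|_r\le\eta$ whenever*
$$t\ge27\,\eta^{-2}D^2\lambda^{rD+1}N\log N.$$
*In particular, $\gamma(n,k)\le\exp(O(M\log^2M))$ for $n\ge2k$.*

*Proof.* Let $\delta_t=1-\mu_t/\lambda\ge0$, where $\mu_t$ is the value of $\mu$ at step $t$. By Lemma 5 with $F=H$, this step decreases $\Phi_H$ by at least $\delta_t$. Now $\Phi_H\ge0$ on positive unit vectors, and $\Phi_H(\mathbf x^{(0)})\le\log N$. Therefore

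$$\sum_{t\ge0}\delta_t\le\log N.\tag{6}$$

With $K$ as in Lemma 4, some $t\le9\eta^{-2}K\log N$ has $K\delta_t\le\eta^2/9$. At that time, all entries of $\mathbf g=\mathbf x^{(t)}/\mathbf x_P$ lie within $\eta/3$ of $1$.

The map $T$ is order preserving and homogeneous of degree one, and $T(\mathbf x_P)$ is a multiple of $\mathbf x_P$. So $\max\mathbf g/\min\mathbf g$ never increases. Since $\min\mathbf g\le1\le\max\mathbf g$ at all times, from then on every entry satisfies

$$|g_v-1|\le\frac{1+\eta/3}{1-\eta/3}-1\le\eta.$$

This proves the first claim. The second follows from $D\le N\le M$, $\lambda\le n$ and (5). ∎

By (6), one of $\mu_0,\dots,\mu_{t-1}$ approximates $\lambda$ with relative error at most $(\log N)/t$. The next theorem shows that the eigenvector can take far longer.

**Theorem 3 (Lower Bound).** *For every $\varepsilon\in(0,1)$ there is $C$ such that the following holds for all $k\ge2$ and $n\ge Ck$. There is a graph $G$ on at most $n$ vertices for which $H_k(G)$ has a unique component of largest spectral radius, and on this component*
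$$\|\mathbf x^{(t)}-\mathbf x_P\|_r>\frac14\qquad\text{for all }t\le\exp\left(M^{1-\varepsilon}\right).$$

Before proving this result, we describe the construction. It consists of several identical kites, one of which receives a very small advantage.

Let $P$ be a graph on at most $p$ vertices, with $k$-cliques $S$ and $R$ at finite distance $D$ in $H_k(P)$. Take integers $c\ge2$ and $n\ge4c^2p$, and put

$$m=3cp,\qquad N_0=\binom mk,\qquad\ell=\left\lfloor\frac{D}{4r\log_2n}\right\rfloor.$$

Assume that $\ell\ge k+2$. Build $G$ in three steps.

1. Glue $K_m$ to $P$ along the $k$-clique $S$.
2. Glue $c$ copies of the resulting graph along the $k$-clique $R$.
3. In the first copy, choose a $k$-clique $Q$ at distance $\ell$ from $S$ on a shortest path to $R$. Add one new vertex adjacent exactly to the vertices of $Q$.

Then $G$ has at most $c(m+p)\le n$ vertices, and $\omega(G)=m$.

When graphs are glued along a $k$-clique, every clique of the result lies in one of them. Their clique hypergraphs are therefore glued at a single vertex. Let $F$ consist of the *head* $H_k(K_m)$ and the *tail*, which is the component of $S$ in $H_k(P)$. The head and the tail share only $S$. The component $H$ of $R$ in $H_k(G)$ consists of copies $F_1,\dots,F_c$ of $F$, which share only $R$, together with one edge $e_0$ attached at $Q\in V(F_1)$.

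Each head has $N_0$ vertices, has diameter at most $k$, and is regular of degree $m-k\ge2cp$. Vertices outside the heads have degree at most $cp$. Thus $H$ is the unique component of largest spectral radius. Also,

$$|V(H)|\le c\left(N_0+\binom pk\right)+k\le2cN_0.\tag{7}$$

**Lemma 6.** *On this component $H$, the following hold.*

*(a) The Perron eigenvector satisfies $\sum_{i\ge2}\sum_{v\in V(F_i)}(\mathbf x_P)_v^r\le2^{-D/2}$.*

*(b) For every $i$ and every $t\le2^\ell/(4c)$,*
$$\sum_{v\in V(F_i)}\big(x_v^{(t)}\big)^r\ge\frac1{4c},\qquad\sum_{v\in V(F_i)}\big(x_v^{(t)}\big)^k\ge(4c)^{-k/r}N_0^{1/r}.$$

*Proof.* Put $\lambda_0=\lambda(F)$, $\lambda_1=\lambda(F_1+e_0)$ and $\lambda=\lambda(H)$. Then $2cp\le\lambda_0\le\lambda_1\le\lambda\le n$. Write $\mathbf x=\mathbf x_P$. Apply Lemma 2(b) with $U$ the union of the heads and $\theta=1/2$. Since $x_v^r\le x_v^k$, we get

$$x_R^r\le2^{-D},\qquad x^{e_0}\le2^{-\ell}.\tag{8}$$

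(a) Let $\mathbf y$ be the Perron eigenvector of $F$, viewed on $F_1$. By (3), a vertex carrying its largest entry has degree at least $\lambda_0$, so it lies in the head. It is within distance $\ell+k$ of $Q$, and $F$ has at most $n^k$ vertices. Lemma 2(a) therefore gives $y_Q^r\ge n^{-k-r(\ell+k)}$.

Extend $\mathbf y$ to a vector $\tilde{\mathbf y}$ by assigning $y_Q/\lambda_0$ to the $k$ new vertices of $e_0$. Then $\|\tilde{\mathbf y}\|_r^r\le2$, and

$$rL_{F_1+e_0}(\tilde{\mathbf y})-\lambda_0\|\tilde{\mathbf y}\|_r^r=(r-k)\,y_Q^r\lambda_0^{-k}=y_Q^r\lambda_0^{-k}.$$

Consequently,

$$\lambda_1-\lambda_0\ge\tfrac12\,n^{-2k-r(\ell+k)}.\tag{9}$$

Let $b$ be the double sum in (a), and let $a$ be the sum of $x_v^r$ over $F_1+e_0$. Only $R$ is counted more than once, so $a+b\le1+c2^{-D}$ by (8). Splitting the Lagrangian gives

$$\lambda_1\le rL_H(\mathbf x)\le\lambda_1a+\lambda_0b\le\lambda_1(1+c2^{-D})-(\lambda_1-\lambda_0)b.$$

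Using (9), $2c\le n$ and $\ell\ge k+2$, we conclude that

$$b\le n^{r(\ell+k+2)}2^{-D}\le n^{2r\ell}2^{-D}\le2^{-D/2}.$$

(b) Splitting off $e_0$ as well, (8) gives $\lambda\le\lambda_0(1+c2^{-D})+r2^{-\ell}$. Since $r\le p\le\lambda_0$,

$$\log(\lambda/\lambda_0)\le(c+1)2^{-\ell}.$$

As $\lambda_0\ge m-k$, Lemma 3 shows that $\mathbf y^r$ has entropy at least $\log N_0$. Together with (7), this gives $\Phi_{F_i}(\mathbf x^{(0)})\le\log(2c)$. In Lemma 5 we have $\kappa\le3/2$. Thus, for $t\le2^\ell/(4c)$,

$$\Phi_{F_i}(\mathbf x^{(t)})\le\log(2c)+\frac32\cdot\frac{c+1}{4c}\le\log(4c).$$

For $j\in\{k,r\}$, Jensen's inequality with weights $y_v^r$ now gives

$$\log\sum_{v\in V(F_i)}\big(x_v^{(t)}\big)^j\ \ge\ \sum_{v\in V(F_i)}y_v^r\log\frac{(x_v^{(t)})^j}{y_v^r}\ \ge\ -\frac jr\log(4c)+\Big(1-\frac jr\Big)\log N_0.$$

These are the two stated inequalities. ∎

*Proof (Theorem 3).* Take $c=2$ and $p=\lfloor n/16\rfloor$. Apply Proposition 1(b) with $\varepsilon/4$ in place of $\varepsilon$. For $C$ large we have $p/k\ge(en/k)^{1-\varepsilon/4}$. Since $M\le(en/k)^k$, this gives $D\ge M^{1-\varepsilon/2}$.

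By (5), a large enough $C$ also ensures that $\ell\ge k+2$ and $2^\ell/8\ge\exp(M^{1-\varepsilon})$. In particular, $D\ge16r$. Restricting both vectors to $F_2$ and applying Lemma 6, we obtain for $t\le2^\ell/8$

$$\|\mathbf x^{(t)}-\mathbf x_P\|_r\ge8^{-1/r}-2^{-D/(2r)}\ge\frac12-2^{-8}>\frac14.\qquad∎$$

## 5 Computing the Bound on the Clique Number

An inaccurate eigenvector might still yield a good bound on $\omega(G)$. We now show that it need not. Whenever $H_k(G)$ has an edge we already know that $\omega(G)\ge k+1$, so a smaller lower bound carries no information.

**Theorem 4.** *Fix $k\ge2$. For all large $n$ there is a graph $G$ on at most $n$ vertices, with $\omega(G)=\Theta_k(n)$, for which $H_k(G)$ has a unique component of largest spectral radius. On this component,*
$$\underline\omega(\mathbf x_P)=\omega(G)-o(1),$$
*whereas both GPM and GBE, started from the uniform vector, satisfy*
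$$\underline\omega(\mathbf x^{(t)})<k+1\qquad\text{for all }t\le\exp\left(n^ke^{-O_k(\sqrt{\log n})}\right).$$

*Proof.* Use the construction of Section 4 with $c=(k+2)(16k)^k$, $p=\lfloor n/(4c^2)\rfloor$, and $P$ from Proposition 1(a). Then $\omega(G)=m=\Theta_k(n)$ and $\ell\ge n^ke^{-O_k(\sqrt{\log n})}$.

Let $t\le2^\ell/(4c)$. Sum the second inequality of Lemma 6(b) over $i$, allowing for the repeated vertex $R$. For large $n$,

$$\|\mathbf x^{(t)}\|_k^k\ge4^{-k/r}(cN_0)^{1/r}-c\ge\tfrac14(cN_0)^{1/r}.$$

Since $N_0\ge(m/k)^k$, it follows that $\|\mathbf x^{(t)}\|_k^{\,r}\ge c^{1/k}m/(8k)$. All degrees are at most $2m$, so $\lambda=\lambda(H)\le2m$. Hence

$$\frac{rL_H(\mathbf x^{(t)})}{\|\mathbf x^{(t)}\|_k^{\,r}}\le16k\,c^{-1/k}=(k+2)^{-1/k}<\psi_k(k+1).$$

This proves the assertion about the iterates.

We turn to $\mathbf x=\mathbf x_P$. By Hölder's inequality, the first head contributes at most $N_0^{1/r}$ to $\|\mathbf x\|_k^k$. By Lemma 6(a), the other heads contribute at most $n^k2^{-D/3}$.

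Let $\Delta$ be the maximum degree of $H$ after the edges of the heads are deleted. Proposition 1(a) gives $\Delta=n^{o(1)}$. Let $\xi=x_v$ be the largest entry outside the heads. The vertex $v$ shares an edge with at most one head vertex, a copy of $S$, and two $k$-cliques lie in at most one common edge. So (3) gives $\lambda\xi^k\le\xi^{k-1}+\Delta\xi^k$. As $\lambda\ge m-k$, it follows that $\xi=O_k(1/n)$.

Only $n^{o(1)}$ vertices outside the heads lie within distance $k+3$ of them, and these contribute at most $n^{-k+o(1)}$. By Lemma 2(b), the remaining vertices contribute at most $n^k(\Delta/\lambda)^{k+3}=n^{-3+o(1)}$. Since $k\ge2$ and $N_0^{1/r}=\Omega_k(n^{2/3})$, we obtain

$$\|\mathbf x\|_k^k\le N_0^{1/r}\big(1+o(m^{-2})\big).$$

Therefore

$$\frac{\lambda}{\|\mathbf x\|_k^{\,r}}\ge(m-k)N_0^{-1/k}\big(1-o(m^{-2})\big)=\psi_k(m)\big(1-o(m^{-2})\big).$$

For $k<u\le m$,

$$(\log\psi_k)'(u)=\frac1k\sum_{j=0}^{k-1}\frac{k-j}{(u-k)(u-j)}\ge\frac1{m^2}.$$

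It follows that $\underline\omega(\mathbf x_P)\ge m-o(1)$. Extended by zeros, $\mathbf x_P$ is the Perron eigenvector of $H_k(G)$, so Theorem 1 gives $\underline\omega(\mathbf x_P)\le m$. ∎

## 6 Conclusions

We have shown that, from the uniform starting vector, the two iterations of [1] need $\exp\big(\binom nk^{1+o(1)}\big)$ steps in the worst case to approximate the Perron eigenvector within $1/4$, throughout the range $2\le k=o(n)$. When $k$ is a sufficiently small constant multiple of $n$, Theorem 3 gives a lower bound that is doubly exponential in $n$, although we do not determine the constant in the second exponent there. For fixed $k$, stopping early can lose everything that the lower bound of Theorem 1 says about the clique number.

These are worst-case results about two specific iterations. They are consistent with the fast convergence observed on random graphs in [1], and they do not show that the Perron eigenvector is hard to compute by other means, such as the convex formulation of [11].
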